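\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Speculative Trading under Prospect Theory:\\ A Short Proof of the Tse--Zheng Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with a piecewise power Prospect Theory utility decides when to buy one unit of an asset and when to sell it, paying proportional costs and a fixed entry fee. Tse and Zheng solved this problem when the price is a geometric Brownian motion with non-negative drift, the agent's aspiration level is positive and the value is finite. We give a short, self-contained proof of their solution under the same assumptions, including the value function, the trading thresholds and the condition for no trading. The proof uses optional sampling and two inequalities in one real variable. It needs no general theory of optimal stopping, no Markov property and no second derivatives.
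\end{abstract}

\section{Introduction}
\label{sect:intro}

In the Prospect Theory of Kahneman and Tversky~\cite{KT,TK}, an investor measures outcomes from a reference point, avoids risk over gains and seeks it over losses. For a speculator, the reference point naturally includes what was paid for the asset. The timing of the purchase then affects both the profit and the attitude to risk at the time of sale.

Tse and Zheng~\cite{TZ} model this as a sequential optimal stopping problem with transaction costs. They solve it for a piecewise power utility, a positive aspiration level and a geometric Brownian price with non-negative drift, whenever the value is finite. Their agent buys when the price enters a certain set, which is a half-line, a bounded interval or empty according to the costs. The agent sells when the proceeds reach a fixed multiple of the reference point.

In this paper, we give a simpler proof of that result. We prove the theorem of \cite[Section~4]{TZ} together with the two propositions that make it explicit, and we assume none of the lemmas of \cite{TZ}. One formula needs care: when the purchase set is empty, the purchase time displayed in their theorem must be read as $+\infty$, as their propositions prescribe (see Remark~\ref{rem:notrade}).

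The hard part of the original proof is to find the shape of the value $W$ of an immediate purchase, as a function of the price in natural scale. This function need not be concave. In \cite{TZ} its second derivative is computed, and the sign is found from an auxiliary function which is itself differentiated twice. A second auxiliary function gives the sign of the first derivative. Each analysis splits according to the size of the costs.

We avoid this work by writing the first derivative in terms of a different variable, the fraction $u$ of the reference point that is proportional to the purchase price. The slope of $W$ becomes
\[
(\text{a positive non-increasing factor})\times(\text{a strictly decreasing factor}),
\]
and both monotonicities can be read off the formula. Hence every tangent with non-negative slope lies above $W$. Whether $W$ is convex or concave where it decreases plays no role. For each initial price, one such tangent bounds the utility of all strategies, and a pair of hitting times attains the bound. This single comparison solves the entry problem and the sequential problem together. It replaces the two uses in \cite{TZ} of the concave majorant theory of Dynkin and Yushkevich~\cite{DY} and Dayanik and Karatzas~\cite{DK}, as well as the Markov argument that joins them. Zero drift and the largest drift with a finite value need no separate proofs.

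Several ingredients come from earlier work. The decomposition into exit and entry problems, and the description of the lower purchase threshold by a tangent, are from \cite{TZ}. The sale rule for a fixed reference point goes back to Henderson~\cite{H}. We derive it by maximizing the ratio of a payoff to a positive martingale, which is the method of Beibel and Lerche~\cite{BL}. Bounding a payoff by one harmonic function chosen for the starting point is also a known device; see Christensen and Irle~\cite{CI} and Christensen~\cite{C}. Our contribution is the monotone factorization \eqref{eq:D} and the short proof that it allows. More recently, Zhao et al.~\cite{ZTZ} study a discounted version of the problem by reinforcement learning. We know of no earlier proof of the explicit undiscounted solution other than that of \cite{TZ}.

Section~\ref{sect:prob} sets up the model, and Section~\ref{sect:method} records the one probabilistic tool and the two sub-problems. The theorem is proved in Section~\ref{sect:main}. Section~\ref{sect:comp} deduces the comparative statics and Section~\ref{sect:conc} closes the paper. The appendix translates our formulas into those of \cite{TZ}.

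\section{Problem description}
\label{sect:prob}

Let $B$ be a Brownian motion with respect to a filtration $\{\mathcal F_t\}$ that satisfies the usual conditions, and let $\mathcal T$ denote the stopping times with values in $[0,\infty]$. The price and the utility function are
\[
dP_t=P_t(\mu\,dt+\sigma\,dB_t),\quad P_0=p>0,
\qquad
U(x)=\begin{cases}x^\alpha,&x>0;\\ -k|x|^\alpha,&x\le 0,\end{cases}
\]
where $\sigma>0$. A purchase at price $x$ costs $\lambda x+\Psi$, a sale at price $x$ yields $\gamma x$, and the profit is compared with an aspiration level $R$. Put $\beta:=1-2\mu/\sigma^2$. Throughout the paper we assume
\begin{equation}
0<\alpha<1,\quad \alpha\le\beta\le1,\quad k>1,\quad 0<\gamma\le1\le\lambda,\quad \Psi\ge0,\quad R>0.
\label{eq:ass}
\end{equation}
These are the assumptions of the theorem in \cite{TZ}. The condition $\beta\le1$ means $\mu\ge0$, and for $\beta<\alpha$ the value below is infinite \cite[Section~4]{TZ}.

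An agent who buys at $\tau$ and sells at $\nu$ has expected utility
\[
J(p;\tau,\nu):=\E\Bigl[U\bigl(\gamma P_\nu\ind_{\{\tau<\infty,\nu<\infty\}}-(\lambda P_\tau+\Psi)\ind_{\{\tau<\infty\}}-R\bigr)\Bigr],
\]
and the problem is to find
\[
\mathcal V(p):=\sup_{\tau,\nu\in\mathcal T:\ \tau\le\nu}J(p;\tau,\nu).
\]
We abbreviate
\[
r:=\alpha/\beta\in(0,1],\qquad K:=R+\Psi,\qquad H(x):=\lambda x+K.
\]
Thus $H(x)$ is the reference point after a purchase at price $x$.

\section{The solution methods}
\label{sect:method}

\subsection{Optional sampling}

The process $P_t^\beta=p^\beta\exp(\beta\sigma B_t-\beta^2\sigma^2t/2)$ is a continuous positive martingale which tends to zero almost surely, so we set $P_\infty:=0$. We use Doob's theorem in the following form \cite[Chapter~II, \S3]{RY}. If $X$ is a continuous non-negative supermartingale and $\tau\le\nu$ belong to $\mathcal T$, then $\E[X_\nu\mid\mathcal F_\tau]\le X_\tau$. If $X$ is a continuous bounded martingale, then equality holds. In both cases $X_\infty:=\lim_{t\to\infty}X_t$.

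\begin{lemma}
\label{lem:os}
For $\tau\le\nu$ in $\mathcal T$ we have $\E[P_\nu^\beta\mid\mathcal F_\tau]\le P_\tau^\beta$. Equality holds if $P$ is bounded by a constant on $[\tau,\nu]$.
\end{lemma}

\begin{proof}
Apply Doob's theorem to $P^\beta$ for the inequality, and to the bounded martingale $P^\beta_{\nu\wedge t}-P^\beta_{\tau\wedge t}$ for the equality.
\end{proof}

Since $\alpha\le\beta$, all payoffs below are bounded in absolute value by a multiple of $1+P_\tau^\beta+P_\nu^\beta$. They are therefore integrable.

\subsection{The exit and entry problems}

Following \cite{TZ}, define the exit value for a reference point $H>0$ by
\[
V_1(p;H):=\sup_{\nu\in\mathcal T}\E[U(\gamma P_\nu-H)],\qquad V_1(0;H):=U(-H).
\]
The entry payoff and the entry value are
\[
G_2(x):=\max\bigl\{V_1(x;H(x)),\,U(-R)\bigr\},\qquad
V_2(p):=\sup_{\tau\in\mathcal T}\E[G_2(P_\tau)].
\]
We will bound $V_2$ from above, show that $\mathcal V\le V_2$, and exhibit a strategy that earns the bound.

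\section{Main results}
\label{sect:main}

The first lemma disposes of the sale decision.

\begin{lemma}
\label{lem:exit}
The equation
\begin{equation}
rc(c-1)^{\alpha-1}-(c-1)^\alpha-k=0
\label{eq:c}
\end{equation}
has a unique root $c>1$. Define
\[
A:=rc^{1-\beta}(c-1)^{\alpha-1},\qquad
W(x):=AH(x)^{\alpha-\beta}(\gamma x)^\beta-kH(x)^\alpha\quad(x\ge0).
\]
Then, for all $\tau\le\nu$ in $\mathcal T$,
\begin{equation}
J(p;\tau,\nu)\le\E\bigl[W(P_\tau)\ind_{\{\tau<\infty\}}+U(-R)\ind_{\{\tau=\infty\}}\bigr].
\label{eq:reduce}
\end{equation}
Equality holds if $P_\tau$ is bounded and $\nu=\inf\{t\ge\tau:\gamma P_t\ge cH(P_\tau)\}$. Moreover, $G_2=\max\{W,U(-R)\}$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Consider the ratio $\rho(y):=(U(y-1)+k)/y^\beta$ for $y>0$. On $(0,1]$ we have $1-(1-y)^\alpha\le y\le y^\beta$, so $\rho(y)\le k=\rho(1)$. On $(1,\infty)$ the derivative of $\rho$ has the sign of
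\[
ry(y-1)^{\alpha-1}-(y-1)^\alpha-k=r(y-1)^{\alpha-1}-(1-r)(y-1)^\alpha-k.
\]
The right side decreases strictly from $+\infty$ and is eventually negative. Hence \eqref{eq:c} has a unique root $c>1$, and $\rho$ is largest at $c$. By \eqref{eq:c}, $\rho(c)=A$. Since $U(y-H)=H^\alpha U(y/H-1)$, it follows that
\begin{equation}
U(y-H)\le AH^{\alpha-\beta}y^\beta-kH^\alpha\qquad(y\ge0,\ H>0),
\label{eq:exitineq}
\end{equation}
with equality at $y=0$ and at $y=cH$.

The realized utility is $U(-R)$ on $\{\tau=\infty\}$. Because $P_\infty=0$, it is $U(\gamma P_\nu-H(P_\tau))$ on $\{\tau<\infty\}$. On the latter event apply \eqref{eq:exitineq} with $y=\gamma P_\nu$ and $H=H(P_\tau)$, and condition on $\mathcal F_\tau$. Lemma~\ref{lem:os} gives \eqref{eq:reduce}.

Now let $P_\tau$ be bounded and take the stated $\nu$. Since $\gamma P_\tau<cH(P_\tau)$ and $P$ is continuous, we have $\gamma P\le cH(P_\tau)$ on $[\tau,\nu]$ and $\gamma P_\nu\in\{0,cH(P_\tau)\}$. Equality therefore holds in both Lemma~\ref{lem:os} and \eqref{eq:exitineq}. Finally, the choice $\tau=0$ shows that $V_1(x;H(x))=W(x)$ for $x>0$, and at $x=0$ both sides equal $-kK^\alpha$.
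\end{proof}

For the purchase decision we regard $W$ as a function of $x^\beta$. Its tangent at $q>0$ is
\[
L_q(x):=T(q)+D(q)x^\beta,\qquad\text{where}\quad
D(q):=\frac{W'(q)}{\beta q^{\beta-1}},\quad T(q):=W(q)-q^\beta D(q).
\]
To compute the slope $D$ and the intercept $T$, set
\[
a:=A\Bigl(\frac{\gamma}{\lambda}\Bigr)^\beta,\qquad u=u(x):=\frac{\lambda x}{H(x)}.
\]
The map $u$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and $H=K/(1-u)$. We have $W=a(\lambda x)^\beta H^{\alpha-\beta}-kH^\alpha$ and $xH'=uH$, so
\[
W=H^\alpha(au^\beta-k),\qquad
xW'=H^\alpha\bigl[au^\beta\bigl(\beta-(\beta-\alpha)u\bigr)-k\alpha u\bigr].
\]
Dividing the second identity by $\beta x^\beta=\beta(uH/\lambda)^\beta$ gives
\begin{align}
D&=\lambda^\beta H^{\alpha-\beta}\,h(u),\qquad h(u):=a-a(1-r)u-kru^{1-\beta},\label{eq:D}\\
T&=H^\alpha\bigl[a(1-r)u^{1+\beta}+kru-k\bigr].\label{eq:T}
\end{align}
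In particular, $T$ extends continuously to zero with $T(0)=W(0)=-kK^\alpha$.

Formula \eqref{eq:D} is the key to the proof. The factor $H^{\alpha-\beta}$ is positive and non-increasing. The function $h$ is strictly decreasing on $(0,1]$, because $1-r$ and $1-\beta$ are non-negative and, as $\alpha<1$, not both zero.

\begin{lemma}
\label{lem:tangent}
Let $q>0$ and $D(q)\ge0$. Then $W(x)<L_q(x)$ for all $x\ge0$ with $x\ne q$, and $T(x)<T(q)$ for $0\le x<q$.
\end{lemma}

\begin{proof}
We have $h(u(q))\ge0$. For $0<x<q$, therefore,
\[
D(x)>\lambda^\beta H(x)^{\alpha-\beta}h(u(q))\ge D(q),
\]
and for $x>q$ both inequalities are reversed. The derivative of $W-L_q$ is $\beta x^{\beta-1}(D(x)-D(q))$, so $W-L_q$ has its strict maximum, zero, at $q$. For $0\le x<q$ we then get
\[
T(x)\le W(x)-x^\beta D(q)<L_q(x)-x^\beta D(q)=T(q).\qedhere
\]
\end{proof}

The purchase region will consist of the prices whose tangent has slope at least zero and intercept at least $U(-R)$. The next proposition locates its ends.

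\begin{proposition}
\label{prop:entry}
Exactly one of the following cases occurs.
\begin{enumerate}
\item[(1)] $a\ge k$. Then $D>0$ on $(0,\infty)$, and we put $p_2^*:=\infty$.
\item[(2)] $a<k$, and either $\beta<1$ or $a>\alpha k$. Then $D$ has a unique zero $p_2^*\in(0,\infty)$, where it changes from positive to negative. With $u_2:=u(p_2^*)$, the constant
\[
C:=(1-u_2)\bigl(1-au_2^\beta/k\bigr)^{-1/\alpha}-1
\]
is positive and does not depend on $\Psi$ or $R$. We speak of case (2a) if $\Psi<CR$ and of case (2b) if $\Psi\ge CR$.
\item[(3)] $\beta=1$ and $a\le\alpha k$. Then $D<0$ on $(0,\infty)$.
\end{enumerate}
In cases (2b) and (3), $W\le U(-R)$ everywhere. In cases (1) and (2a), there is a unique $p_1^*\in[0,p_2^*)$ with $T(p_1^*)=U(-R)$, and $p_1^*=0$ if and only if $\Psi=0$.
\end{proposition}

\begin{proof}
We have $h(1)=r(a-k)$, while $h(0+)$ equals $a$ if $\beta<1$ and $a-\alpha k$ if $\beta=1$. Since $h$ is strictly decreasing, this gives the sign of $D$ in each case. In case (3) it follows that $W\le W(0)\le U(-R)$.

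In case (2), $u_2$ is the zero of $h$, which involves neither $\Psi$ nor $R$. The strict maximum of $W$ is
\[
W(p_2^*)=\Bigl(\frac{K}{1-u_2}\Bigr)^\alpha(au_2^\beta-k)=-k\Bigl(\frac{K}{1+C}\Bigr)^\alpha.
\]
This exceeds $W(0)=-kK^\alpha$, so $C>0$. It exceeds $U(-R)=-kR^\alpha$ exactly when $\Psi<CR$.

In cases (1) and (2a), $T$ is continuous on $[0,p_2^*)$ and strictly increasing there by Lemma~\ref{lem:tangent}. It starts at $-kK^\alpha\le U(-R)$, with equality exactly when $\Psi=0$. It remains to see that $T>U(-R)$ near $p_2^*$. In case (2a) this holds because $T(p_2^*)=W(p_2^*)$. In case (1), we use $a\ge k$ and $u\ge u^{1+\beta}\ge u^2$ in \eqref{eq:T} to get
\[
T\ge-kH^\alpha(1-u^2)\ge-2kH^\alpha(1-u)=-2kKH^{\alpha-1}.
\]
The right side tends to zero as $x\to\infty$, whereas $U(-R)<0$.
\end{proof}

We can now prove the theorem of Tse and Zheng.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:ass}. Then $\mathcal V(p)=V_2(p)$ for all $p>0$. In cases (1) and (2a) of Proposition~\ref{prop:entry}, the common value is
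\begin{equation}
\mathcal V(p)=
\begin{cases}
\bigl(W(p_1^*)+kR^\alpha\bigr)(p/p_1^*)^\beta-kR^\alpha,&p<p_1^*;\\
W(p),&p_1^*\le p\le p_2^*;\\
W(p_2^*),&p>p_2^*,
\end{cases}
\label{eq:value}
\end{equation}
and it is attained by
\begin{align*}
\tau^*&:=\inf\{t\ge0:p_1^*\le P_t\le p_2^*\}=\inf\{t\ge0:V_2(P_t)=G_2(P_t)\},\\
\nu^*&:=\inf\Bigl\{t\ge\tau^*:P_t\ge\frac c\gamma(\lambda P_{\tau^*}+\Psi+R)\Bigr\}.
\end{align*}
In cases (2b) and (3), the common value is $-kR^\alpha$ and it is attained by $\tau^*=\nu^*=\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:exit} gives $J(p;\tau,\nu)\le\E[G_2(P_\tau)]$, so $\mathcal V\le V_2$. In cases (2b) and (3), $G_2$ is the constant $U(-R)$, which the agent earns by never buying. This settles those cases.

In cases (1) and (2a), let $q\in(0,\infty)$ be the point of $[p_1^*,p_2^*]$ nearest to $p$. Then $D(q)\ge0$ and $T(q)\ge U(-R)$. At least one of these inequalities is strict, since $p_1^*<p_2^*$. Thus $L_q(0)\ge U(-R)$ and $L_q(x)>U(-R)$ for $x>0$. With Lemma~\ref{lem:tangent}, this yields
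\begin{equation}
G_2\le L_q\ \text{ on }[0,\infty),\quad\text{and $q$ is the only positive point of equality.}
\label{eq:major}
\end{equation}
Since $D(q)\ge0$ and $\E[P_\tau^\beta]\le p^\beta$, we conclude that
\begin{equation}
\mathcal V(p)\le V_2(p)\le\sup_{\tau\in\mathcal T}\E[L_q(P_\tau)]\le L_q(p).
\label{eq:chain}
\end{equation}

The first entry time $\tau^*$ into $[p_1^*,p_2^*]$ is the hitting time of $q$. Put $\pi:=\mathbb P[\tau^*<\infty]$. The equality case of Lemma~\ref{lem:exit} gives
\[
J(p;\tau^*,\nu^*)=\pi W(q)+(1-\pi)U(-R).
\]
If $p\ge q$, then $\pi=1$ because $P$ tends to zero. Also $W(q)=L_q(p)$, because either $p=q$ or $D(q)=0$. If $p<q$, then $q=p_1^*$ and so $U(-R)=L_q(0)$. In this case $P\le q$ on $[0,\tau^*]$, and Lemma~\ref{lem:os} gives $\pi q^\beta=p^\beta$. Hence
\[
J(p;\tau^*,\nu^*)=\pi L_q(q)+(1-\pi)L_q(0)=L_q(p).
\]
In both cases $(\tau^*,\nu^*)$ earns $L_q(p)$. So equality holds throughout \eqref{eq:chain}, and the values of $\pi$ give \eqref{eq:value}. Finally, \eqref{eq:major} shows that $V_2(p)=G_2(p)$ exactly when $p=q$, that is, when $p_1^*\le p\le p_2^*$. The two expressions for $\tau^*$ therefore agree.
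\end{proof}

\begin{remark}
\label{rem:notrade}
The theorem in \cite{TZ} displays the rule $\inf\{t\ge0:V_2(P_t)=G_2(P_t)\}$ without distinguishing cases. In cases (2b) and (3) this time is zero. An immediate purchase earns at most $W(p)$, which is then less than $U(-R)$ except in case (2b) with $\Psi=CR$ and $p=p_2^*$. The correct rule in these cases is never to buy, which is what the propositions of \cite{TZ} state.
\end{remark}

\section{Comparative statics of the purchase thresholds}
\label{sect:comp}

The same variable gives the monotonicity results of \cite[Section~5]{TZ}.

\begin{corollary}
Within cases (1) and (2a), $p_1^*$ is non-increasing in $\gamma$ and non-decreasing in $\Psi$. Within case (2), $p_2^*$ is strictly decreasing in $\lambda$ and strictly increasing in $\gamma$ and $\Psi$.
\end{corollary}

\begin{proof}
With $u_i:=u(p_i^*)$ we have $p_i^*=Ku_i/(\lambda(1-u_i))$. The function $h$ increases with $a=A(\gamma/\lambda)^\beta$, and hence so does its zero $u_2$. This proves the claims about $p_2^*$. By \eqref{eq:T}, $u_1$ is the smallest $u\in[0,1)$ such that
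\[
(1-u)^{-\alpha}\bigl[a(1-r)u^{1+\beta}+kru-k\bigr]\ge-k(R/K)^\alpha.
\]
Raising $\gamma$ can only raise the left side, and raising $\Psi$ raises only the right side. This proves the claims about $p_1^*$.
\end{proof}

\section{Concluding remarks}
\label{sect:conc}

Under \eqref{eq:ass}, the trading problem reduces to inequality \eqref{eq:exitineq} for the sale and Lemma~\ref{lem:tangent} for the purchase. The regimes are determined by the signs of $h$ at the two ends of the unit interval and by the comparison of $\Psi$ with $CR$.

Lemma~\ref{lem:os} and the hitting probabilities require only that $P^\beta$ be a continuous positive local martingale which starts at $p^\beta$ and tends to zero. The formula for $\mathcal V$ and the optimality of the threshold rules therefore hold for every such price process, whether or not it is Markov. On the other hand, both inequalities use $\beta\le1$. The case of negative drift, whose entry problem is explored numerically in \cite{TZ}, is not covered here.

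\appendix
\section{Appendix}

\subsection{The formulas in their original form}

The solution in \cite{TZ} is written in terms of $\xi:=\lambda/\gamma$ and the scaled price $z:=(\gamma p/K)^\beta$, which is called $x$ there. In these variables
\[
a=A\xi^{-\beta},\qquad H(p)=K(1+\xi z^{1/\beta}),\qquad u(p)=\frac{\xi z^{1/\beta}}{1+\xi z^{1/\beta}}.
\]
The condition $a\ge k$ of case (1) reads $\xi\le[\frac{\alpha}{\beta k}c^{1-\beta}(c-1)^{\alpha-1}]^{1/\beta}$. For $\beta=1$, the condition $a\le\alpha k$ of case (3) reads $\xi\ge(c-1)^{\alpha-1}/k$. Moreover,
\[
W(p)=K^\alpha f(z),\qquad f(z):=\frac{Az-k(1+\xi z^{1/\beta})^\beta}{(1+\xi z^{1/\beta})^{\beta-\alpha}},
\]
so that $C=(-k/\max f)^{1/\alpha}-1$ in case (2).

By \eqref{eq:T}, the equation $T(p)=-kR^\alpha$ becomes
\[
k=\Bigl(1+\frac\Psi R\Bigr)^\alpha\,
\frac{k(1+\xi z^{1/\beta})^\beta\bigl[1+\xi(1-r)z^{1/\beta}\bigr]-A\xi(1-r)z^{1+1/\beta}}{(1+\xi z^{1/\beta})^{\beta-\alpha+1}}.
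\]
By Proposition~\ref{prop:entry}, $p_1^*$ corresponds to its smallest non-negative root. After multiplication by $\xi^{1+\beta}/(ru)$, the equation $h(u)=0$ for $p_2^*$ becomes
\[
c^{1-\beta}(c-1)^{\alpha-1}\bigl(z^{-1/\beta}+r\xi\bigr)-k\xi\bigl(z^{-1/\beta}+\xi\bigr)^\beta=0.
\]
For $\beta=1$, the function $h$ is affine with zero $u_2=(a-\alpha k)/(a(1-\alpha))$, and so
\[
p_2^*=\frac{K(a-\alpha k)}{\lambda\alpha(k-a)}
=\frac{(R+\Psi)\bigl[(c-1)^{\alpha-1}-k\xi\bigr]}{\lambda\bigl[k\xi-\alpha(c-1)^{\alpha-1}\bigr]}.
\]
These are the conditions and threshold equations of \cite[Section~4]{TZ}.

\subsection{The concave majorant}

Tse and Zheng also describe $\theta\mapsto V_2(\theta^{1/\beta})$ as the smallest concave majorant of $\theta\mapsto G_2(\theta^{1/\beta})$ on $[0,\infty)$, where $V_2(0):=G_2(0)=U(-R)$. This follows from the proof of Theorem~\ref{thm:main}. In cases (2b) and (3) the two functions are the same constant. In the other cases, \eqref{eq:chain} holds for every finite positive $q\in[p_1^*,p_2^*]$. Hence $V_2$ is the infimum of these tangents $L_q$, so it is concave in $p^\beta$ and dominates $G_2$. Conversely, any concave majorant $\phi$ is bounded below on $[0,\infty)$ and is therefore non-decreasing. With $q$ and $\pi$ as in the proof of the theorem,
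\[
V_2(p)=\pi G_2(q)+(1-\pi)G_2(0)\le\phi(\pi q^\beta)\le\phi(p^\beta).
\]

\end{document}
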